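\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{LEMMA}[section]
\newtheorem{theorem}{THEOREM}[section]
\newtheorem{corollary}{COROLLARY}[section]
\newtheorem{algorithm}{ALGORITHM}[section]
\newtheorem{example}{EXAMPLE}[section]

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bp}{\noindent\underline{\bf Proof}:\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newcommand{\cR}{{\cal R}}
\newcommand{\tr}{\operatorname{tr}}

\title{On the Positive Semidefinite Solutions of Coupled Riccati Equations and the Limits of the Riccati Iteration Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify all positive semidefinite solutions of the continuous coupled algebraic Riccati equation (CCARE), and of more general stochastic Riccati equations with semidefinite state weight and definite control weight. Neither stabilizability nor detectability is assumed. Each solution is determined by its kernel and a conserved quadratic form, and we find exactly which pairs occur. Under mean-square stabilizability the kernel alone suffices, and the solutions form a modular lattice. Every real projective algebraic set is homeomorphic to the set of solutions of one rank of some two-mode CCARE. We also prove that, with positive admissible shifts, the regular and accelerated Riccati iterations converge from any positive semidefinite initial value lying below a supersolution. Under mean-square stabilizability this covers every positive semidefinite initial value, and we obtain the basin of attraction of each solution.
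\end{abstract}

\noindent{\bf Keywords}: coupled algebraic Riccati equation, Markovian jump linear system, positive semidefinite solution, invariant subspace, modular lattice, accelerated Riccati iteration

\noindent{\bf AMS Subject Classification}: 15A24, 15B48, 65F45, 93E20

\section{Introduction}

We work over the real numbers and identify a symmetric matrix $X$ with its quadratic form $X[x]=x^TXx$. The symbols $\succeq$ and $\succ$ denote the semidefinite and definite orders. A {\it tuple} is a list $X=(X_1,\ldots,X_N)$ of symmetric matrices. Inequalities, kernels and products of tuples are taken componentwise, and $\tr(XY)=\sum_i\tr(X_iY_i)$. We omit the index $i$ when this causes no confusion.

The continuous coupled algebraic Riccati equation (CCARE) of Markovian jump linear systems \cite{CFT} is
\be\label{ccare}
A_i^TX_i+X_iA_i-X_iS_iX_i+\sum_{j\ne i}\delta_{i,j}X_j+Q_i=0,\qquad i=1,\ldots,N,
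\ee
with $n\times n$ coefficients, $S_i=B_iB_i^T$, $Q_i\succeq0$ and $\delta_{i,j}\ge0$. We study it within a wider class. Let $H=(H_1,\ldots,H_N)$ be Euclidean spaces, and let $A_i:H_i\to H_i$ and $B_i:\mathbb R^m\to H_i$ be linear. Let $\Pi_i$ be a linear map from tuples on $H$ to quadratic forms on $H_i\times\mathbb R^m$, such that $\Pi_i(X)\succeq0$ whenever $X\succeq0$. Put
\begin{align*}
\ell_i(X)[x,u]&=2x^TX_i(A_ix+B_iu)+\Pi_i(X)[x,u],\\
h_i(X)[x,u]&=\ell_i(X)[x,u]+Q_i[x]+|u|^2 .
\end{align*}
Our equation is
\be\label{gen}
\cR(X)=0,\quad X\succeq0,\qquad\mbox{where }\ \cR_i(X)[x]=\min_u h_i(X)[x,u].
\ee
The choice $\Pi_i(X)[x,u]=\sum_{j\ne i}\delta_{i,j}X_j[x]$ gives (\ref{ccare}). Other choices give the linearly perturbed equation and the equations with state- and control-dependent noise \cite{Damm}. Taking $A_i=-I/2$ and $B_i=0$ gives their discrete-time versions.

Throughout, {\it solution} means positive semidefinite solution. A tuple $X\succeq0$ is a {\it supersolution} if $\cR(X)\preceq0$, and a {\it subsolution} if $\cR(X)\succeq0$, that is, if $h(X)\succeq0$. For a feedback $K=(K_1,\ldots,K_N)$, set
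$$L_K(X)_i[x]=\ell_i(X)[x,K_ix],\qquad Q_K=Q+K^TK,\qquad L=L_0 .$$
The minimum in (\ref{gen}) is attained at a unique feedback $K=K(X)$, for which $\cR(X)=L_K(X)+Q_K$. We call $H$ {\it stabilizable} if some $L_K$ has all its eigenvalues in the open left half-plane. This is mean-square stabilizability.

The two iteration methods considered here are as follows.

\begin{algorithm}\label{alg}
Choose $X^{(0)}\succeq0$ and shifts $\rho_i>0$ which are admissible, meaning that $(A_i-\rho_iI,B_i)$ is stabilizable and $(A_i-\rho_iI,Q_i)$ is detectable in the usual sense. Given $X=X^{(k)}$, obtain $X'=X^{(k+1)}$ by finding, for $i=1,\ldots,N$, the matrix $X_i'\succeq0$ such that for all $x$
\be\label{step}
\begin{array}{l}
\displaystyle\min_u\big\{2x^TX_i'\big((A_i-\rho_iI)x+B_iu\big)+\Theta_i[x,u]\big\}=0,\\[2mm]
\Theta_i[x,u]=2\rho_iX_i[x]+\Pi_i(\tilde X^i)[x,u]+Q_i[x]+|u|^2 .
\end{array}
\ee
Here $\tilde X^i=X$ in the regular method, and $\tilde X^i=(X_1',\ldots,X_{i-1}',X_i,\ldots,X_N)$ in the accelerated method.
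\end{algorithm}

All large shifts are admissible, and each step solves $N$ classical Riccati equations. For (\ref{ccare}), the regular method is that of Costa and do Val \cite{CV}, who showed that from $X^{(0)}=0$ it converges to the minimal solution whenever a solution exists. Ivanov \cite{Iva} proposed the accelerated method and asked when it converges. Rajasingam and Xu \cite{RX} proved monotone convergence of both methods, starting either from a subsolution below a supersolution or from a supersolution, under an additional stability condition. Unshifted iterations for the stabilizing solution are studied in \cite{VGC,HKLL}.

The example in \cite{RX} has distinct minimal and maximal solutions. It suggests two questions.
\begin{itemize}
\item[]\underline{Question 1}: What are all the solutions, including those between the extremal ones?
\item[]\underline{Question 2}: Do the methods converge from initial values that give no monotonicity, and which solution do they select?
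\end{itemize}

For $N=1$ and $\Pi=0$, the first question has a classical answer. Willems \cite{Wil} and Ku\v cera \cite{Kuc} related solutions to invariant subspaces, and Wimmer \cite{Wim94,Wim95} parametrized the semidefinite solutions and studied their order. The analogue of the second question for the Riccati differential equation is treated in \cite{CW81,CW95}. These works use the spectral decomposition of a single matrix, which is unavailable once the equations are coupled. The coupled theory has concentrated on distinguished solutions. Maximal and stabilizing solutions are treated in \cite{DH,Damm,CFT}, and do Val and Costa \cite{VC} studied the minimal solution and its kernel. We know of no earlier description of the whole solution set.

Theorem \ref{main} answers Question 1 with no further hypothesis on (\ref{gen}). Theorem \ref{lattice} gives the lattice structure in the stabilizable case, and Theorem \ref{univ} shows that two coupled equations already produce arbitrary projective algebraic sets. Theorem \ref{conv} proves convergence from every initial value below a supersolution. Corollary \ref{basin} then answers Question 2 completely in the stabilizable case.

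\section{Structure of the Solution Set}

We begin with the Perron--Frobenius theory of resolvent positive operators.

\begin{lemma}{\rm(see \cite[Chapter 3]{Damm})}\label{pf}
Let ${\cal L}$ be a linear operator on a nonzero space of tuples such that $e^{t{\cal L}}$ preserves $\succeq0$ for $t\ge0$. Its spectral abscissa is an eigenvalue of ${\cal L}$ and of its adjoint, in each case with a nonzero semidefinite eigenvector. If ${\cal L}(G)\prec0$ for some $G\succeq0$, then ${\cal L}$ is stable. If ${\cal L}$ is stable, then $-{\cal L}^{-1}$ preserves $\succeq0$ and $\succ0$.
\end{lemma}

The lemma applies to each $L_K$, which is the sum of a Lyapunov operator and a positive operator.

Write $F(X)=X'$ for one step of either method. Define
$$\Gamma_i(D)[x,u]=2\rho_iD_i[x]+\Pi_i(D^i)[x,u],$$
where $D^i=D$ for the regular method and $D^i=(0,\ldots,0,D_i,\ldots,D_N)$ for the accelerated one. Let $\Gamma_K(D)[x]=\Gamma(D)[x,Kx]$. Then (\ref{step}) says that
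\be\label{step2}
L_K(X')+\Gamma_K(X-X')+Q_K\succeq0\quad\mbox{for all }K,
\ee
with equality for the minimizing feedback. The next lemma records the monotonicity underlying \cite{CV,RX}.

\begin{lemma}\label{mono}
The map $F$ is well defined, continuous and order preserving, and its fixed points are the solutions. Supersolutions satisfy $F(X)\preceq X$, and subsolutions satisfy $F(X)\succeq X$. Hence, if a subsolution lies below a supersolution, there is a solution between them.
\end{lemma}
\bp
Since $\Theta_i\succeq{\rm diag}(Q_i,I)$ and the shifts are admissible, the classical theory \cite{LR} applies to (\ref{step}). There is a unique $X_i'\succeq0$, it depends continuously on $\Theta_i$, and $X_i'[x(0)]$ is the minimum of $\int_0^\infty\Theta_i[x,u]\,dt$ subject to $\dot x=(A_i-\rho_iI)x+B_iu$. Optimal trajectories tend to zero. Induction on $i$ gives continuity and monotonicity. The claim on fixed points follows from (\ref{step2}).

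If $X$ is a supersolution, induction on $i$ gives $\frac{d}{dt}X_i[x]+\Theta_i[x,u]\le0$ under the feedback $K(X)$. Thus $X_i'\preceq X_i$. If $X$ is a subsolution, the reverse inequality holds along the optimal trajectory, and $X_i'\succeq X_i$. For the last claim, iterate from the subsolution.
\ep

Note also that $cX$ is a supersolution if $X$ is one and $c\ge1$, and that $cX$ is a subsolution if $X$ is one and $0<c\le1$.

A {\it family} is a list $V=(V_1,\ldots,V_N)$ of subspaces $V_i\subset H_i$. A tuple or a feedback {\it annihilates} $V$ if its kernel contains $V$. A list of forms in $(x,u)$ annihilates $V$ if its kernel contains $V\times\{0\}$. The restriction of the quadratic forms of $X$ to $V$ is written $X|_V$. When $X\succeq0$, the condition $X|_V=0$ is equivalent to $X$ annihilating $V$.

We call $V$ {\it hidden} if $A_iV_i\subset V_i\subset\ker Q_i$ for all $i$, and $\Pi(X)$ annihilates $V$ whenever $X\succeq0$ does. It suffices to test one $X\succeq0$ with kernel $V$, since its multiples dominate all the others. For the CCARE, the conditions are
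\be\label{hid}
A_iV_i\subset V_i\subset\ker Q_i,\qquad V_i\subset V_j\ \mbox{ whenever }\delta_{i,j}>0 .
\ee
For hidden $V$, the form $h(X)$ annihilates $V$ if and only if $\ell(X)$ does. If this happens and $X\succeq0$, then $K(X)$ annihilates $V$ too.

\begin{lemma}\label{hidden}
Let $V$ and $V'$ be hidden.
\begin{itemize}
\item[(i)] The families $V+V'$ and $V\cap V'$ are hidden.
\item[(ii)] If a tuple $X$ annihilates $V$, so does $\ell(X)$. Thus (\ref{gen}) induces an equation of the same type on $H/V$, whose solutions are the solutions annihilating $V$.
\item[(iii)] The forms $\Pi(X)[\cdot,0]$ and $L(X)$, restricted to $V$, depend only on $X|_V$. Thus, when $V\subset V'$, the operator $L$ induces an operator on tuples on $V'/V$ to which Lemma \ref{pf} applies. Denote its spectral abscissa by $\alpha(V'/V)$, with $\alpha(0)=-\infty$.
\item[(iv)] We have $\alpha((V+V')/V)=\alpha(V'/(V\cap V'))$. If $V\subset V'\subset V''$ are hidden, then $\alpha(V''/V)=\max\{\alpha(V''/V'),\alpha(V'/V)\}$.
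\end{itemize}
\end{lemma}
\bp
(i) The claim for the sum is immediate. If $X\succeq0$ annihilates $V\cap V'$, then $X\preceq Y+Y'$ for some $Y,Y'\succeq0$ with kernels $V,V'$. Now use $0\preceq\Pi(X)\preceq\Pi(Y)+\Pi(Y')$.

(ii) Apply the definition to the positive and negative parts of $X$.

(iii) Suppose $X|_V=0$. For each $\varepsilon>0$ there is $E\succeq0$ annihilating $V$ with $\pm X\preceq\varepsilon I+E$. Hence $|\Pi(X)[x,0]|\le\varepsilon\Pi(I)[x,0]$ on $V$. So $\Pi(X)[\cdot,0]$ and $L(X)$ vanish on $V$. The induced semigroups are positive because semidefinite forms have semidefinite extensions.

(iv) Restriction to $V'$ identifies tuples on $(V+V')/V$ with tuples on $V'/(V\cap V')$ and commutes with $L$. For the second formula, tuples on $V''/V'$ form an invariant subspace, and tuples on $V'/V$ form a quotient, of the tuples on $V''/V$. This gives $\ge$. A semidefinite eigenvector for $\alpha(V''/V)$ either restricts to a nonzero eigenvector on $V'/V$ or annihilates $V'$. This gives $\le$.
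\ep

The hidden families of $H/V$ are the $V'/V$ with $V'\supset V$ hidden. By (i) there is a largest hidden family $O$, the unobservable part of $H$. A {\it minimal} family will mean a minimal nonzero hidden family.

\begin{lemma}\label{ker}
Let $D,D'\succeq0$ and $c>0$, and suppose that
$$L_K(D')+\Gamma_K(D-D')+cQ_K\preceq0 .$$
Then $\ker D'\subset\ker D$. If these kernels are equal, they are hidden and annihilated by $K$. In particular, the kernel of a supersolution $X$ is hidden and annihilated by $K(X)$.
\end{lemma}
\bp
With $\tilde D^i$ formed from $D,D'$ as in Algorithm \ref{alg}, the $i$th form on the left is
$$2x^TD_i'(A_i-\rho_iI+B_iK_i)x+2\rho_iD_i[x]+\Pi_i(\tilde D^i)[x,K_ix]+c(Q_K)_i[x].$$
For $x\in\ker D_i'$ the first term is zero and the others are nonnegative, so all vanish. Thus $D_ix=0$, $K_ix=0$, $Q_ix=0$, and $(x,0)\in\ker\Pi_i(\tilde D^i)$. The whole form is negative semidefinite and vanishes at $x$, so $x$ lies in its kernel. This now reads $D_i'A_ix=0$. If $\ker D=\ker D'$, then $\tilde D^i$ has this same kernel, which is therefore hidden. For the last claim take $D=D'=X$ and $c=1$.
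\ep

Part (i) of the next lemma is the usual irreducibility argument \cite{EH}. Kernels of semidefinite eigenmatrices are used in a related way in \cite{SYZ}.

\begin{lemma}\label{min}
Let $M$ be a minimal family.
\begin{itemize}
\item[(i)] There is $\Sigma\succeq0$ with range $M$ such that $\tr(\Sigma L(X))=\alpha(M)\tr(\Sigma X)$ for all tuples $X$.
\item[(ii)] If $\alpha(M)\le0$ and $X$ is a subsolution, then $\ell(X)$ annihilates $M$.
\end{itemize}
\end{lemma}
\bp
(i) Take the adjoint eigenvector of Lemma \ref{pf} on $M$ and extend it by zero. Let $V\subset M$ be its range, and let $G\succeq0$ have kernel $V$. Then $\tr(\Sigma e^{tL}G)=0$, so $e^{tL}G$ annihilates $V$ for $t\ge0$. Hence so does $L(G)$. For $x\in V$ we get $\Pi(G)[x,0]=L(G)[x]=0$, and then $GAx=L(G)x=0$. Thus $V$ is hidden, and $V=M$.

(ii) We have $L(X)|_M\succeq0$ and $\tr(\Sigma L(X))\le0$, so $L(X)|_M=0$. The semidefinite form $h(X)$ vanishes on $M\times\{0\}$ and therefore annihilates $M$.
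\ep

Let $V$ be hidden and $Y|_V\succ0$. Then $H=V\oplus Z$, where $Z$ is the $Y$-orthogonal complement of $V$. Define $Y^V\succeq0$ by $Y^V[v+z]=Y[v]$ for $v\in V$, $z\in Z$. The Schur complement $Y-Y^V$ annihilates $V$.

\begin{lemma}\label{proj}
\begin{itemize}
\item[(i)] If $\ell(Y)$ annihilates $V$, then $\ell(Y^V)$ annihilates $V$ and $\ell(Y^V)\succeq0$. In particular, $Y^V$ is a subsolution.
\item[(ii)] If $H$ has a positive definite supersolution, so does $H/V$. If $H$ is stabilizable, so is $H/V$.
\end{itemize}
\end{lemma}
\bp
(i) By Lemma \ref{hidden}(ii), $\ell(Y^V)$ annihilates $V$. Since $Y^V\succeq0$ annihilates $Z$,
\be\label{key}
\ell(Y^V)[v+z,u]=\ell(Y^V)[z,u]=\Pi(Y^V)[z,u]\ge0 .
\ee

(ii) Let $Y\succ0$. Then $Y-Y^V$ is positive definite on $H/V$. For $z\in Z$,
$$\ell(Y-Y^V)[z,u]=\ell(Y)[z,u]-\Pi(Y^V)[z,u]\le\ell(Y)[z,u].$$
Identify $H/V$ with $Z$. Each of the inequalities $L_K(Y)+Q_K\preceq0$ and $L_K(Y)\prec0$ then passes to the quotient, with the feedback $K|_Z$.
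\ep

For hidden $V$, define the hidden family $W(V)\supset V$ by
$$W(V)/V=\mbox{the sum of all minimal families $M$ of $H/V$ with }\alpha(M)\le0 .$$
The next lemma locates the part of the state space that a supersolution fails to stabilize.

\begin{lemma}\label{loop}
Let $X\succ0$ be a supersolution and $K=K(X)$. Let $W^\circ$ be the sum of the minimal families annihilated by $\ell(X)$. Each of these families has $\alpha=0$, the feedback $K$ annihilates $W^\circ$, and $L_K$ is stable on $H/W^\circ$. If $X$ is a solution, then $W^\circ=W(0)$.
\end{lemma}
\bp
If $\ell(X)$ annihilates a minimal $M$, then $K$ annihilates $M$, and $\alpha(M)=0$ by Lemma \ref{min}(i). Together with Lemma \ref{min}(ii), this also proves the last claim.

Suppose that $L_K$ is not stable on $H/W^\circ$. Then $L_K(E)=\beta E$ for some $\beta\ge0$ and some nonzero $E\succeq0$ annihilating $W^\circ$. Let $c>0$ be least such that $G=cX-E\succeq0$. Then
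\be\label{touch}
L_K(G)+cQ_K=c\cR(X)-\beta E\preceq0 .
\ee
By Lemma \ref{ker}, the nonzero family $M=\ker G$ is hidden and annihilated by $K$. The left side of (\ref{touch}) vanishes on $M$, so $\cR(X)\preceq0$ annihilates $M$. Now $h(X)[x,u]$ is the sum of $\cR(X)[x]$ and a quadratic form in $u-Kx$. Hence $h(X)$ and $\ell(X)$ annihilate $M$. A minimal family inside $M$ therefore lies in $W^\circ$. On it both $E$ and $G$ vanish, contradicting $X\succ0$.
\ep

\begin{lemma}\label{comp}
Let $X\succ0$ be a solution, $X'$ a subsolution, $W=W(0)$ and $c\ge1$. If $X'|_W\preceq cX|_W$, then $X'\preceq cX$.
\end{lemma}
\bp
Put $K=K(X)$ and $D=X'-cX$. Then $L_K(D)\succeq(c-1)Q_K\succeq0$, so $D\preceq e^{tL_K}D$ for $t\ge0$. Given $\varepsilon>0$, the tuple $D-\varepsilon X$ is negative definite on $W$. Hence $D\preceq\varepsilon X+E$ for some $E\succeq0$ annihilating $W$. We have $e^{tL_K}X\preceq X$, and $e^{tL_K}E\to0$ by Lemma \ref{loop}. Thus $D\preceq\varepsilon X$ for every $\varepsilon>0$.
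\ep

We can now state the classification. For hidden $V$ and $W=W(V)$, let
$$C(V)=\big\{Y|_{W/V}:\ Y\mbox{ annihilates }V,\ \ \ell(Y)\mbox{ annihilates }W,\ \ Y|_{W/V}\succ0\big\}.$$
The tuple $Y$ need not be semidefinite, and the first two conditions are linear. For the CCARE they read
$$Y_iV_i=0,\qquad S_iY_iW_i=0,\qquad\Big(A_i^TY_i+Y_iA_i+\sum_{j\ne i}\delta_{i,j}Y_j\Big)W_i=0 .$$
Thus $C(V)$ is the set of positive definite elements of a linear space of forms, all conserved by the uncontrolled motion on $W/V$. It is a single point if $W=V$. Otherwise it is empty or a relatively open convex cone. We regard the zero space as stabilizable.

\begin{theorem}\label{main}
The kernel of every solution of (\ref{gen}) is hidden. Let $V$ be any hidden family and $W=W(V)$.
\begin{itemize}
\item[(i)] If $H/W$ is not stabilizable, no solution has kernel $V$.
\item[(ii)] If $H/W$ is stabilizable, then $X\mapsto X|_{W/V}$ is a homeomorphism from the set of solutions with kernel $V$ onto $C(V)$.
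\end{itemize}
\end{theorem}
\bp
The first assertion is in Lemma \ref{ker}. Passing to $H/V$, we may assume $V=0$, so that we are describing the positive definite solutions.

If $X$ is such a solution, Lemma \ref{loop} shows that $H/W$ is stabilizable and $X|_W\in C(0)$. This proves (i). If $X'$ is another and $c^{-1}X|_W\preceq X'|_W\preceq cX|_W$ with $c\ge1$, then $c^{-1}X\preceq X'\preceq cX$ by Lemma \ref{comp}. So the restriction map is injective and has a continuous inverse on its image.

It remains to prove surjectivity. Let $P\in C(0)$. By Lemma \ref{proj}(i), $P=Y|_W$ for some $Y\succeq0$ such that $\ell(Y)$ is semidefinite and annihilates $W$. Choose a stabilizing feedback $K$ on $H/W$ and a tuple $E\succeq0$ with kernel $W$. On $H/W$, solve
$$L_K(G)=-L_K(Y)-Q_K-E .$$
Then $G\succeq0$. For $0<\varepsilon\le1$, consider (\ref{gen}) with $Q+\varepsilon E$ in place of $Q$. It has the subsolution $Y$ and the supersolution $Y+G$. By Lemma \ref{mono}, it has a solution $X_\varepsilon=Y+D_\varepsilon$ with $0\preceq D_\varepsilon\preceq G$.

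Since $D_\varepsilon$ annihilates $W$, so do $\ell(X_\varepsilon)$ and $K_\varepsilon=K(X_\varepsilon)$. Moreover,
$$L_{K_\varepsilon}(D_\varepsilon)=-L_{K_\varepsilon}(Y)-Q_{K_\varepsilon}-\varepsilon E\preceq-\varepsilon E,$$
so $L_{K_\varepsilon}$ is stable on $H/W$. Let $X$ be a limit point of $X_\varepsilon$ as $\varepsilon\to0$. Then $X$ solves (\ref{gen}) and $X|_W=P$. The feedback $K(X)$ annihilates $W$, and $L_{K(X)}$ has spectral abscissa at most zero on $H/W$.

Suppose that $\ker X\ne0$, and take a minimal family $M\subset\ker X$. Since $P\succ0$, we have $M\cap W=0$. The definition of $W$ then gives $\alpha(M)>0$. By Lemma \ref{ker}, $K(X)$ annihilates $M+W$. Hence $L_{K(X)}$ induces $L$ on $(M+W)/W$, where its abscissa is $\alpha(M)>0$ by Lemma \ref{hidden}(iv). This is a contradiction, so $X\succ0$.
\ep

The following lemma limits the size of $W(V)$. We shall use it twice.

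\begin{lemma}\label{size}
Let $X$ be a solution with kernel $V$. If $W^\circ\subset W(V)$ is hidden and $H/W^\circ$ is stabilizable, then $W(V)=V+W^\circ$.
\end{lemma}
\bp
Work in $H/V$, where $X\succ0$. Let $W$ and $W'$ be the images of $W(V)$ and $V+W^\circ$. By Lemmas \ref{min}(ii) and \ref{proj}(i), $X^W$ and $X^{W'}$ are subsolutions. By Lemma \ref{min}(ii) again, $\ell$ of each annihilates $W$.

The tuple $Y=X^W-X^{W'}$ is semidefinite. It annihilates $W'$ and the $X$-orthogonal complement of $W$, and $\ell(Y)$ annihilates $W$. The computation (\ref{key}) therefore gives $\ell(Y)\succeq0$. Regard $Y$ as a tuple on $H/W^\circ$, and take a stabilizing $K$ there. Then $L_K(Y)\succeq0$ forces $Y\preceq0$. Hence $Y=0$ and $W=W'$.
\ep

Call a hidden family $V$ {\it closed} if $\alpha(V'/V)>0$ for every hidden $V'\supsetneq V$. By Lemma \ref{hidden}(iv), this is equivalent to $W(V)=V$.

The same lemma shows that the hidden $V'\supset V$ with $\alpha(V'/V)\le0$ are stable under sums. Let $\overline V$ be the largest of them. It is closed. If $V'\supset V$ is closed, then $\alpha((\overline V+V')/V')=\alpha(\overline V/(\overline V\cap V'))\le0$, so $\overline V\subset V'$. Thus $\overline V$ is the smallest closed family containing $V$.

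Finally, let $d(V)$ be the number of factors with $\alpha>0$ in a maximal chain of hidden families from $0$ to $V$. The hidden families form a sublattice of a subspace lattice, so they form a modular lattice. By the Jordan--H\"older theorem \cite{Bir} and Lemma \ref{hidden}(iv), $d(V)$ is independent of the chain, and
\be\label{val}
d(V+V')+d(V\cap V')=d(V)+d(V').
\ee
For $V\subset V'$, we have $d(V)=d(V')$ exactly when $\alpha(V'/V)\le0$.

\begin{theorem}\label{lattice}
Suppose that $H$ is stabilizable.
\begin{itemize}
\item[(i)] Each closed family $V$ is the kernel of exactly one solution $X_V$, and there are no other solutions. Moreover, $X_V\succeq X_{V'}$ if and only if $V\subset V'$.
\item[(ii)] Ordered by $\preceq$, the solutions form a modular lattice in which every maximal chain has $d(O)+1$ elements. In particular, the solution is unique if and only if $\alpha(O)\le0$.
\end{itemize}
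\end{theorem}
\bp
(i) By Lemma \ref{size} with $W^\circ=0$, the kernel of a solution is closed. If $V$ is closed, then $H/V$ is stabilizable by Lemma \ref{proj}(ii), and $C(V)$ is a point. Theorem \ref{main} gives existence and uniqueness. If $V\subset V'$, Lemma \ref{comp} on $H/V$ with $c=1$ gives $X_{V'}\preceq X_V$. The converse is clear.

(ii) The closed families form a lattice with operations $V\cap V'$ and $\overline{V+V'}$, least element $\overline0$ and greatest element $O$. Since $d(\overline V)=d(V)$, identity (\ref{val}) holds in this lattice. Also, $d$ is strictly increasing on it. A lattice with such a valuation is modular \cite{Bir}, and so is its dual.

If $V\subsetneq V'$ are closed, take a minimal family $M/V$ inside $V'/V$. Then $\overline M\subset V'$ and $d(\overline M)=d(V)+1$. So $d$ increases by one at each step of a maximal chain, from $0$ to $d(O)$.
\ep

\begin{corollary}\label{count}
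A stabilizable CCARE has either at most $2^{d(O)}$ solutions or a continuum of them. If the matrix $(\delta_{i,j})$ is irreducible, then $d(O)\le n$ for every $N$, and the resulting bound $2^n$ is sharp.
\end{corollary}
\bp
A distributive lattice of length $d$ has at most $2^d$ elements. A modular lattice that is not distributive contains a diamond \cite{Bir}. In that case there are closed families $U^1,U^2,U^3\supsetneq U^0$ whose pairwise intersections are $U^0$ and whose pairwise joins coincide. Work modulo $U^0$. By (\ref{val}), the family $U=U^3\cap(U^1+U^2)$ has $d(U)=d(U^3)$, so it is nonzero.

Inside $U^1\oplus U^2$, the family $U$ is the graph of an injective linear map $\varphi$. By (\ref{hid}), hidden families are the subfamilies of $O/U^0$ invariant under the $A_i$ and the natural maps $H_i/U^0_i\to H_j/U^0_j$ with $\delta_{i,j}>0$. Hence $\varphi$ commutes with these maps, and the graph of $t\varphi$ is hidden for every real $t$. These graphs are nonzero and meet pairwise in zero. Since $U^0$ is closed, (\ref{val}) shows that their closures are distinct.

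If $(\delta_{i,j})$ is irreducible, (\ref{hid}) forces $V_1=\cdots=V_N$, so $d(O)\le n$. For $A_i={\rm diag}(1,\ldots,n)$, $S_i=I$ and $Q_i=0$, the hidden families are the $2^n$ coordinate subspaces, and all are closed.
\ep

When the solution set is infinite, it can be very complicated. The construction below adapts the realization of projective varieties as quiver Grassmannians, due to Reineke \cite{Rei} and developed by Hille \cite{Hil} and Ringel \cite{Rin}. Theorem \ref{lattice} transfers it to Riccati equations.

\begin{theorem}\label{univ}
Let ${\cal V}$ be a real projective algebraic set. There are a CCARE with $N=2$, $S_i=I$, $Q_i=0$, $\delta_{1,2}=\delta_{2,1}=1$, and an integer $r$, such that the solutions with ${\rm rank}\,X_1=r$ form an open and closed subset of the solution set which is homeomorphic to ${\cal V}$. For such equations with rational data, deciding whether there is a solution with prescribed rank of $X_1$ is NP-hard.
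\end{theorem}
\bp
Every equation of this form is stabilizable. Its hidden families are the pairs $(V,V)$ with $V$ invariant under $A_1$ and $A_2$. Adding $\tau I$ to both matrices preserves these subspaces. For large $\tau$, all eigenvalues of $L$ have positive real part and $A_i+A_i^T\succeq I$. Then all hidden families are closed.

If $x$ is a unit eigenvector of a component $X_i$ of a solution, with eigenvalue $\lambda$, then (\ref{ccare}) gives $\lambda^2\ge\lambda$. So nonzero eigenvalues are at least $1$. The rank is therefore locally constant on the solution set, and the kernel varies continuously. The solution set is compact, being closed and bounded by $X_{\overline0}$. By Theorem \ref{lattice}, it is homeomorphic to the set of common invariant subspaces of $A_1,A_2$.

Using a Veronese embedding, we may assume that ${\cal V}\subset\mathbb{RP}^{p-1}$ is defined by quadratic forms $q_l$. Let ${\cal Z}$ be the space of symmetric $p\times p$ matrices $Z$ with $\tr(q_lZ)=0$ for all $l$. On $E=\mathbb R\oplus\mathbb R^p\oplus\mathbb R^p\oplus{\cal Z}$, consider the four coordinate projections, the exchange of the two middle summands, and the maps
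$$(t,x,y,Z)\mapsto(x_a,Ze_a,0,0),\qquad a=1,\ldots,p .$$
Call these operators $C_1,\ldots,C_s$, where $s=p+5$. Their common invariant subspaces are the $U_0\oplus U_1\oplus U_1\oplus U_2$ such that $U_1$ contains the columns of each $Z\in U_2$, and $U_0=\mathbb R$ if $U_1\ne0$. Such a subspace has dimension four exactly when $U_0,U_1,U_2$ are all lines. Then $U_1=\mathbb Rx$ and $U_2=\mathbb Rxx^T$ with $[x]\in{\cal V}$. Conversely, each point of ${\cal V}$ gives such a subspace. This is a continuous bijection from a compact set, hence a homeomorphism.

On $E^s$, put
$$A_1={\rm diag}(I,2I,\ldots,sI),\qquad(A_2v)_a=C_av_a+v_{a-1},$$
with indices modulo $s$. Invariance under $A_1$ splits a subspace into its $s$ components. Invariance under $A_2$ then makes these components equal and invariant under every $C_a$. So the common invariant subspaces of dimension $4s$ form a copy of ${\cal V}$. Add $\tau I$ as above and take $r=s\dim E-4s$.

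For rational $q_l$, the construction takes polynomial time. Given integers $c_1,\ldots,c_p$, the quadrics $x_a^2-x_1^2$ and $(\sum_ac_ax_a)^2$ have a common nonzero real zero exactly when the {\sc Partition} problem for the $c_a$ is solvable. This proves NP-hardness.
\ep

\section{Convergence of the Riccati Iteration Methods}

We now turn to Question 2. Each monotone convergence theorem in \cite{RX} assumes that $X^{(0)}$ lies below a supersolution, possibly $X^{(0)}$ itself. With positive shifts, this assumption alone is enough. The last step of the proof studies the diameter of the limit set in Thompson's metric \cite{Tho}.

\begin{theorem}\label{conv}
Let $0\preceq X^{(0)}\preceq\hat X$ for some supersolution $\hat X$, and let $U$ be the largest hidden family in $\ker X^{(0)}$. For any positive admissible shifts, each method in Algorithm \ref{alg} converges to a solution of (\ref{gen}). The limit annihilates $U$, and its kernel is contained in the kernel of every solution that annihilates $U$.
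\end{theorem}
\bp
\underline{Step 1: reduction to definite data}. By (\ref{step2}) and Lemma \ref{ker}, the kernels of the $X^{(k)}$ decrease, and their final value is hidden. It therefore lies in $U$. Conversely, $F$ preserves the tuples annihilating $U$, because the zero control has zero cost from a state in $U$. So $\ker X^{(k)}=U$ for large $k$.

The family $\ker\hat X$ is hidden and lies in $U$. Lemma \ref{proj}(ii), applied on $H/\ker\hat X$, gives a positive definite supersolution on $H/U$. Its large multiples dominate any given tuple on $H/U$. Passing to this quotient and discarding finitely many iterates, we may assume that $U=0$ and $0\prec X^{(0)}\preceq\hat X$.

\underline{Step 2: the limit set}. By Lemma \ref{mono}, $F^k(\hat X)$ decreases to a solution $X^*$. Put $V=\ker X^*$. For any solution $X$ and small $\varepsilon>0$, the subsolution $\varepsilon X$ lies below $X^{(0)}$. Hence
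$$\varepsilon X\preceq X^{(k)}\preceq F^k(\hat X)\quad\mbox{for all }k .$$
It follows that $V\subset\ker X$. Taking $X=X^*$, we see that all elements of the set $\Omega$ of limit points of $\{X^{(k)}\}$ have kernel $V$. This set is nonempty and compact, and $F(\Omega)=\Omega$. It remains to prove that $\Omega$ is a single point.

\underline{Step 3: all elements of $\Omega$ agree on $W(V)$}. Let $W^\circ$ be given by Lemma \ref{loop} for $\hat X$. By Lemma \ref{proj}(i), $\hat X^{W^\circ}$ is a subsolution below $\hat X$, and hence below $X^*$. So $V\cap W^\circ=0$. Each minimal family used to form $W^\circ$ thus maps to a minimal family of $H/V$ with $\alpha=0$. Hence $W^\circ\subset W(V)$, and Lemma \ref{size} gives $W(V)=V+W^\circ$. It suffices to show that $X^{(k)}|_{W^\circ}$ converges.

For the rest of this step, restrict all tuples to $W^\circ$, as Lemma \ref{hidden}(iii) permits. Taking $K=0$ in (\ref{step2}) gives
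$$\Delta_k:=L(X^{(k+1)})+\Gamma_0(X^{(k)}-X^{(k+1)})\succeq0 .$$
Add the tuples of Lemma \ref{min}(i) for finitely many of the minimal families that span $W^\circ$. This gives $\Sigma\succ0$ on $W^\circ$ with $\tr(\Sigma L(\cdot))=0$. The series $\sum_k\tr(\Sigma\Delta_k)$ telescopes and has bounded partial sums. Therefore $\sum_k\|\Delta_k\|<\infty$.

By detectability, $J_i=A_i-\rho_iI$ is stable on $W_i^\circ$. The operator $\Lambda=\Gamma_0-L$ is block lower triangular. Its diagonal blocks are $Y\mapsto-J_i^TY-YJ_i$, and its other blocks are negatives of positive maps. So $\Lambda^{-1}$ is positive. With $T=\Lambda^{-1}\Gamma_0$, we have
\be\label{lin}
X^{(k+1)}=TX^{(k)}-\Lambda^{-1}\Delta_k .
\ee
The operator $T$ is positive and fixes $\hat X\succ0$, so its powers are bounded. There is $\gamma\in(0,1)$ such that, for all $Y\succeq0$,
$$(TY)_i\succeq2\rho_i\int_0^\infty e^{tJ_i^T}Y_ie^{tJ_i}\,dt\succeq\gamma Y_i .$$
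Indeed, the functions $f(t)=y^Te^{tJ_i}x$ lie in a finite-dimensional space on which $f(0)^2$ is bounded by a constant times $\int_0^\infty f^2$. Apply this to the rank-one summands $yy^T$ of $Y_i$.

Thus $T=\gamma I+(1-\gamma)T'$, where $T'$ is positive, fixes $\hat X$, and so has spectral radius one. The only eigenvalue of $T$ on the unit circle is therefore $1$. Since the powers of $T$ are bounded, they converge. Now (\ref{lin}) and the summability of $\Delta_k$ give convergence of $X^{(k)}$ on $W^\circ$.

\underline{Step 4: $\Omega$ is a point}. This is clear if $V=H$. Otherwise, work on $H/V$, where $\Omega$ is a compact set of positive definite tuples. Let $c\ge1$ be least such that $Z\preceq cY$ for all $Y,Z\in\Omega$. Suppose that $c>1$.

By compactness, $cY^{(0)}-Z^{(0)}$ has a nonzero kernel for some $Y^{(0)},Z^{(0)}\in\Omega$. Since $F(\Omega)=\Omega$, these points have backward orbits $Y^{(k)},Z^{(k)}\in\Omega$, $k\le0$. Put $D^{(k)}=cY^{(k)}-Z^{(k)}\succeq0$. Let $K^{(k)}$ be the minimizing feedback for the step from $Y^{(k)}$ to $Y^{(k+1)}$. Applying (\ref{step2}) to both orbits with $K=K^{(k)}$ gives
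$$L_K(D^{(k+1)})+\Gamma_K(D^{(k)}-D^{(k+1)})+(c-1)Q_K\preceq0 .$$
By Lemma \ref{ker}, $\ker D^{(k)}$ increases as $k\to-\infty$. For all sufficiently negative $k$ it equals one nonzero hidden family, annihilated by $K^{(k)}$.

Take a minimal family $M$ inside it, and let $\Sigma$ be as in Lemma \ref{min}(i). Equality in (\ref{step2}) yields, for these $k$,
$$\alpha(M)\tr(\Sigma Y^{(k+1)})=\tr(\Sigma\,\Gamma_0(Y^{(k+1)}))-\tr(\Sigma\,\Gamma_0(Y^{(k)})).$$
The right side has bounded partial sums, while $\tr(\Sigma Y^{(k+1)})$ is bounded below by a positive constant. Hence $\alpha(M)=0$, and $M\subset W(V)/V$. By Step 3, $Y^{(k)}$ and $Z^{(k)}$ agree on $M$. This gives
$$0=D^{(k)}|_M=(c-1)Y^{(k)}|_M\succ0,$$
which is impossible. So $c=1$. Then $\Omega$ consists of one fixed point of $F$, with kernel $V$.
\ep

\begin{corollary}\label{basin}
Suppose that $H$ is stabilizable. For every $X^{(0)}\succeq0$ and all positive admissible shifts, both methods converge to $X_{\overline U}$, where $U$ is the largest hidden family in $\ker X^{(0)}$. Thus the basin of a solution $X_V$ consists exactly of the initial values with $\overline U=V$. In particular, every positive definite initial value leads to the maximal solution.
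\end{corollary}
\bp
Choose $K$ and $G\succ0$ with $L_K(G)\prec0$. Large multiples of $G$ are supersolutions and dominate $X^{(0)}$. Apply Theorems \ref{conv} and \ref{lattice}, recalling that $\overline U$ is the smallest closed family containing $U$.
\ep

\section{Illustrative Examples}

The following four examples of (\ref{ccare}) can be checked by hand. The first is Example 3.1 of \cite{RX}.

\begin{example}\rm
Let $n=N=2$, $\delta_{1,2}=2$, $\delta_{2,1}=3$, $Q_1={\rm diag}(0,2)$, $Q_2={\rm diag}(0,3/2)$, and
$$A_1=\begin{bmatrix}1&-2\\0&-1\end{bmatrix},\quad A_2=\begin{bmatrix}1&-1\\0&-3\end{bmatrix},\quad B_1=\begin{bmatrix}5\\-5\end{bmatrix},\quad B_2=\begin{bmatrix}6\\3\end{bmatrix}.$$
For $G=(10I,9I)$, we find $L(G)_1[(1,1)^T]=-4$ and $L(G)_2[(1,-2)^T]=-12$. These vectors span $\ker B_1^T$ and $\ker B_2^T$, so $K_i=-\kappa B_i^T$ is stabilizing for large $\kappa$.

The hidden families are $0$ and $O=(\mathbb Re_1,\mathbb Re_1)$. Both are closed, since $\alpha(O)=2+\sqrt6$. Hence the two solutions $X^-$ and $X^+$ computed in \cite{RX} are the only ones. For $\rho_i>1$, both methods converge to $X^-$ if $X_1^{(0)}e_1=X_2^{(0)}e_1=0$, and to $X^+$ otherwise.

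This covers the run from $(3I,3I)$ reported in \cite{RX}. That initial value is not in fact a supersolution, because $\cR_1(3I,3I)[(1,1)^T]=2$. The choice $X^{(0)}=X^-$ also shows that the maximality claim in \cite[Corollary 2.4]{RX} needs a further condition on $X^{(0)}$. Corollary \ref{basin} supplies it.
\end{example}

\begin{example}\rm
Let $n=N=2$, $S_i=I$, $Q_i=0$, $\delta_{1,2}=\delta_{2,1}=1$, and
$$A_1=\begin{bmatrix}1&1\\0&-1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-1\\0&-1\end{bmatrix}.$$
The hidden families are $0$, $V=(\mathbb Re_1,\mathbb Re_1)$ and $H$, with $\alpha(V)=3$ and $\alpha(H/V)=-1$. Only $0$ and $H$ are closed. So there are exactly two solutions, one zero and one positive definite. For a single classical equation, a stable unobservable mode makes every solution singular. Here the stable unobservable factor $H/V$ has no such effect.
\end{example}

\begin{example}\rm
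Let $n=1$, $N=3$, $A=(-\frac12,-\frac12,0)$, $S=(0,0,1)$, $Q=0$ and $\delta_{1,2}=\delta_{2,1}=\delta_{3,1}=1$, with the other couplings zero. This equation is not stabilizable. We have $W(0)=(\mathbb R,\mathbb R,0)$ and $C(0)=\{(t,t):t>0\}$. The corresponding solutions are $(t,t,\sqrt t)$, and the only other solution is zero. Every initial value lies below a solution, so Theorem \ref{conv} always applies.
\end{example}

\begin{example}\rm
The shifts in Theorem \ref{conv} cannot be allowed to vanish. Let $n=1$, $N=3$, $A_i=-\frac12$, $S_i=1$, $Q_i=0$ and $\delta_{1,2}=\delta_{2,3}=\delta_{3,1}=2$, with the other couplings zero. With $\rho_i=0$, each step is still well defined. However, the accelerated method alternates between $(1,0,1)$ and $(0,1,0)$, and the regular method has period three from $(1,0,0)$. With positive shifts, both methods converge to $(1,1,1)$ from every nonzero initial value.
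\end{example}

\section{Concluding Remarks}

The solutions of a coupled Riccati equation are governed by the hidden families and by the signs of the growth rates $\alpha$. These take the place of the spectral subspaces in the classical theory. The proofs use only linearity and positivity of $\Pi$, so they also extend both iteration methods to linear perturbations, a case of the problem raised at the end of \cite{RX}. Nonlinear perturbations and indefinite solutions are not covered.

Two questions remain open here. Without stabilizability, a bounded sequence of iterates need not lie below a supersolution, and we have not proved that such a sequence converges. We have also not determined rates of convergence. It would be useful to know how they depend on the factors of $O$ with $\alpha=0$.

\end{document}
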